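\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\QC}{\mathrm{QC}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\SAT}{\mathrm{SAT}}

\title{On the Hardness of One-Query Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the computational complexity of best-arm identification over a known class of reward functions. Brukhim, Pacchiano, Dudik and Schapire (2025) exhibited a class that has query complexity at most two and efficient consistency, online estimation and maximizing algorithms, but has no polynomial-time learner unless $\RP=\NP$. We give a simpler proof of their theorem. Our class is defined by a single equation, and the reduction from satisfiability simulates a member of the class exactly, so that the learner's output is itself a satisfying assignment. No auxiliary lemma is needed. The proof also lowers the query complexity to one, and all three algorithms run in linear time.
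\end{abstract}

\section{Introduction}

In binary classification, a class of small VC dimension can be learned efficiently once we can efficiently find a hypothesis consistent with a sample \citep{blumer}. In \emph{bandit learning}, the learner chooses which actions to query, and must find a near-optimal action for an unknown reward function from a known class $\F$. The corresponding question is:
\begin{center}
If few queries suffice for $\F$, and its members are easy to fit, to predict and to maximize,\\ must $\F$ have an \emph{efficient} bandit learner?
\end{center}

\citet{brukhim} showed that the answer is no, unless $\RP=\NP$. Their construction has three layers. A root action reveals a Boolean formula, the least satisfying assignment of the formula reveals a hidden index, and the action with that index is optimal. Their reduction cannot reproduce this reward function. It therefore simulates a different one, and an averaging argument over the hidden index shows that a successful learner is likely to query a satisfying assignment before it can tell the two apart. Their consistency algorithm branches on which of the three nonzero rewards have been seen, and in some branches it has to build a new formula to fit the data.

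We remove these steps by using the reward functions
\[
f_{\phi,x}(a)=\enc(\phi)+\tfrac12\,\phi(x)\,\phi(a),
\]
where $\phi$ is a formula, $\enc(\phi)\in[0,\frac12)$ is its encoding, and $x$ and $a$ are assignments. If $x$ satisfies $\phi$, then \emph{every} satisfying assignment earns a bonus of $\frac12$, and the function does not depend on which such $x$ was chosen. The reduction can thus answer all queries correctly without knowing $x$, and needs neither a hidden index nor an averaging argument. Moreover, \emph{every} reward reveals $\phi$. To fit a sample, it is enough to take for $x$ an action that earned the bonus, or a dummy action if none did.

\subsection{Related work}

The query complexity of maximizing an unknown member of an arbitrary class was studied by \citet{amin}. The theorem we reprove is the main result of Section~4 of \citet{brukhim}, and theirs is the only earlier proof we know of. We keep three of their ideas: writing a formula into a reward, including for each formula a function that reveals nothing else, and letting the representation of a function contain its optimal action. Our contribution is the product $\phi(x)\phi(a)$, which combines these ideas in a class that can be simulated exactly.

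Two further ingredients have older roots. That one noise-free real value can encode a whole hypothesis is a familiar observation in the theory of real-valued learning (see, e.g., \citealp{bartlett}). In black-box optimization, it is well known that an NP-hard problem can have low query complexity, because one can learn the instance and then solve it offline (\citealp{droste}; see also \citealp[Section~2.4]{doerr}). This second observation does not by itself give the theorem, which also requires every member of the class to be easy to maximize.

More recently, \citet{qin} drew on the result of \citet{brukhim} to prove hardness of certain subproblems in contextual bandits. \citet{kosoy} proved hardness results for robust bandits, mostly in settings where planning is already hard.

\section{Bandit learning and query complexity}

We work in the noise-free model of \citet{brukhim}. Let $\A$ be a finite action set, $\F\subseteq[0,1]^{\A}$ a known class, and $f\in\F$ an unknown target. A learner adaptively queries actions $a_t$, observes $r_t=f(a_t)$, and finally outputs an action $\hat a$.

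\begin{definition}[Query complexity]
A possibly randomized algorithm is an \emph{$(\epsilon,\delta)$-learner} for $\F$ if, for every target $f\in\F$, its output satisfies $f(\hat a)\ge\max_{a}f(a)-\epsilon$ with probability at least $1-\delta$. The \emph{query complexity} $\QC^0_{\epsilon,\delta}(\F)$ is the least worst-case number of queries of such a learner.
\end{definition}

Rewards are given in binary. A polynomial-time learner for a sequence of classes $(\F_n)$ is a single algorithm that, given $n$, learns $\F_n$ in time polynomial in $n$.

\section{Hardness of one-query bandit learning}

\paragraph{Algorithmic procedures}
We first recall the three procedures that appear in the theorem. They receive and return members of $\F$ through a common representation by strings of $\mathrm{polylog}\,|\A|$ bits.

\begin{definition}[Consistency (ERM) algorithm]
Given examples $(a_1,r_1),\dots,(a_m,r_m)$ with $r_i=f(a_i)$ for some $f\in\F$, a \emph{consistency algorithm} outputs $\hat f\in\F$ with $\hat f(a_i)=r_i$ for all $i$.
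\end{definition}

\begin{definition}[Online estimation algorithm]
An \emph{online estimation algorithm} outputs $\hat f_t\in\F$ in round $t$, having seen $(a_s,f(a_s))$ for all $s<t$. It has error bound $\mathbf{EST}(T)$ if, for all $f\in\F$ and $a_1,\dots,a_T\in\A$,
\[
\sum_{t=1}^T\bigl(\hat f_t(a_t)-f(a_t)\bigr)^2\le\mathbf{EST}(T).
\]
\end{definition}

\begin{definition}[Maximizing algorithm]
Given a representation of $f\in\F$ and $\epsilon\ge0$, a \emph{maximizing algorithm} outputs $\hat a\in\A$ with $f(\hat a)\ge\max_a f(a)-\epsilon$.
\end{definition}

\paragraph{The hardness theorem}
A language is in $\RP$ if some randomized polynomial-time algorithm accepts each member with probability at least $\frac12$ and never accepts a non-member. The only outside result we use is that $\SAT$, the language of satisfiable CNF formulas, is NP-complete \citep{cook}. In particular, $\SAT\in\RP$ implies $\RP=\NP$.

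\begin{theorem}[Hardness with one query]\label{thm:main}
For each $n\in\mathbb N$ there are an action set $\A_n$ of size $2^{n+1}+1$ and a finite class $\F_n\subseteq[0,1]^{\A_n}$ such that
\[
\QC^0_{\epsilon,\delta}(\F_n)\le1\qquad\text{for all }\epsilon,\delta\ge0.
\]
If $(\F_n)$ has a polynomial-time $(\epsilon,\delta)$-learner for some $\epsilon<\frac12$ and $\delta\le\frac12$, then $\RP=\NP$. Furthermore, the members of $\F_n$ have $O(n)$-bit representations, and $\F_n$ has the following deterministic algorithms:
\begin{itemize}
\item a consistency algorithm that takes time $O(n)$ after one scan of the sample;
\item an online estimation algorithm with time $O(n)$ per round and $\mathbf{EST}(T)\le2$;
\item a maximizing algorithm that takes time $O(n)$, for every $\epsilon\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~\ref{thm:main} implies the theorem of \citet{brukhim}. Their statement has the same number of actions, query complexity at most $2$, $\mathbf{EST}(T)=O(1)$, and running times $O(n^2)$, $O(n^2)$ and $\tilde O(n^2)$. Their consistency bound likewise leaves out the scan of the sample, which their algorithm needs in order to locate the nonzero rewards. Our scan inspects one bit of each reward.
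\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\A_n=\{\star\}\cup\{0,1\}^{n+1}$. Under a standard binary encoding, read each string $\phi\in\{0,1\}^n$ as a CNF formula, with malformed strings read as the constant false. Such a formula has at most $n$ variables. For $a\in\{0,1\}^{n+1}$, let $\phi(a)\in\{0,1\}$ be its value when its $j$th variable is set to the $j$th bit of $a$. Set $\phi(\star)=0$ and $\enc(\phi)=\sum_{j=1}^n\phi_j2^{-j-1}\in[0,\frac12)$. The class $\F_n$ consists of the functions
\begin{equation}\label{eq:class}
f_{\phi,x}(a)=\enc(\phi)+\tfrac12\,\phi(x)\,\phi(a),
\qquad \phi\in\{0,1\}^n,\quad x\in\A_n,
\end{equation}
and $f_{\phi,x}$ is represented by the pair $(\phi,x)$. Every pair is a valid representation, and a function may have several.

In binary, the reward \eqref{eq:class} is $0.b\,\phi_1\cdots\phi_n$, where $b=\phi(x)\phi(a)$. So every reward lies in $[0,1]$ and spells out $\phi$, and it is at least $\frac12$ exactly when $\phi(x)=\phi(a)=1$. Note also that $f_{\phi,x}$ depends on $x$ only through the bit $\phi(x)$.

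\paragraph{Query complexity $1$:}
Query $\star$ and read $\phi$ from the reward. Find an action $\hat a$ that maximizes $\phi(\hat a)$ by exhaustive search, and output it. By \eqref{eq:class}, this action is optimal for $f_{\phi,x}$ whatever $x$ is.

\paragraph{Hardness:}
Let $B$ be a polynomial-time $(\epsilon,\delta)$-learner with $\epsilon<\frac12$ and $\delta\le\frac12$. Given a formula $\phi$ of length $n$, run $B$ for $\F_n$, answer each query $a$ with
\[
g(a)=\enc(\phi)+\tfrac12\,\phi(a),
\]
and accept if and only if the output $\hat a$ has $\phi(\hat a)=1$.

Whether or not $\phi$ is satisfiable, $g=f_{\phi,x}$ for any $x$ that maximizes $\phi(x)$. Thus $B$ interacts with a member of $\F_n$, and since each answer takes one evaluation of $\phi$, the procedure runs in polynomial time. If $\phi$ is unsatisfiable, it never accepts. If $\phi$ is satisfiable, then every $\epsilon$-optimal action for $g$ satisfies $\phi$, so it accepts with probability at least $1-\delta\ge\frac12$. Hence $\SAT\in\RP$, and $\RP=\NP$.

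\paragraph{Consistency (ERM) algorithm:}
On the empty sample, return $(0^n,\star)$. Otherwise, let $f_{\phi,x}$ be the target, and read $\phi$ from $r_1$. If some $r_i\ge\frac12$, return $(\phi,a_i)$ for the first such $i$. Since $\phi(a_i)=\phi(x)=1$, this pair represents the target itself. If there is no such $i$, then every observed reward equals $\enc(\phi)$. Return $(\phi,\star)$, which represents the constant function $\enc(\phi)$. Apart from the scan for $i$, the algorithm only copies $O(n)$ bits.

\paragraph{Online estimation algorithm:}
Let $\hat f_t$ be the output of the consistency algorithm on the first $t-1$ examples. This pair can be updated in time $O(n)$ per round, by recording $\phi$ after round $1$ and recording $a_\tau$ after the first round $\tau$ with $r_\tau\ge\frac12$. (Put $\tau=\infty$ if there is no such round.) For $1<t<\tau$, both the prediction and the reward equal $\enc(\phi)$. For $t>\tau$, the function $\hat f_t$ is the target. Only rounds $1$ and $\tau$ can contribute error, so $\mathbf{EST}(T)\le2$.

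\paragraph{Maximizing algorithm:}
Given $(\phi,x)$, return $x$. This action is optimal, because $\phi(x)\phi(a)\le\phi(x)=\phi(x)\phi(x)$ for every $a$.
\end{proof}

\section{Conclusion}

We have given a short proof that bandit learning can be intractable for a class with constant query complexity and efficient consistency, estimation and maximizing algorithms. The class \eqref{eq:class} also shows why these algorithms do not help the learner: until a satisfying assignment is played, a constant function explains everything it has seen. Like the original theorem, our result concerns noise-free rewards. We have not addressed the noisy variants that \citet{brukhim} outline in a separate remark.

\end{document}
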